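# Element-Level Privacy under User Subsampling: A Counterexample and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Element-level differential privacy protects each of $K$ parts of a user's data separately. Asi, Duchi, and Javidbakht state that subsampling users amplifies it, so that stochastic gradient methods need $K^2$ times less noise variance than under user-level privacy. We show that their accountant is invalid, and ask how much of the gain any method can retain.

We consider arbitrary adaptive protocols that make $T$ releases, each from a random batch of $m$ out of $n$ users, and keep no hidden state. Let $q=m/n\le1/2$ and $Tq\ge1$, and let the Rényi privacy parameter be $\varepsilon\le1$. For stratified batches, which include single-user batches, the minimax squared error for a bounded $d$-dimensional mean is of order
$$\min\Big\{1,\ \frac1n+\frac{d}{Tm^2\,[\log(1+\Lambda)+q\Lambda]}\Big\},\qquad \Lambda=\frac{K^2\varepsilon}{Tq^2}.$$
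The original accounting would put $\Lambda$ in place of the bracket. When $\varepsilon=Tq^2$ and $K^2\le1/q$, the privacy term thus improves on its user-level counterpart by $\log(1+K)$ rather than $K^2$. For Poisson and uniform batches with $Tq^2\le1/2$, we prove the lower bound up to a factor $\sqrt{Tq}\log^3(nd)$.

## 1 Introduction

Differential privacy is costly when each user contributes many observations, which motivates definitions with a smaller unit of protection. In the element-level privacy of Asi, Duchi, and Javidbakht [3], a user's data divides into $K$ elements, such as topics of conversation, and neighboring samples differ in one element of one user. Their main application is stochastic gradient descent. Each step samples users, clips one gradient per element, and adds noise calibrated to a single element. The analysis assumes that sampling amplifies this guarantee as it does for ordinary differential privacy [1, 5].

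Amplification, however, requires the batch to stay secret. Noise that hides one element need not hide all $K$, so an attacker can use the other elements to find the steps in which a user took part. We give an example in which the accountant of [3] certifies that every test errs at least 42% of the time, while a simple test errs less than 0.5% of the time.

A different noise distribution, a biased estimator, or more adaptivity might conceivably restore the claimed accuracy. Our main results are lower bounds that allow all three. For stratified batches they match a correctly calibrated Gaussian mechanism up to constant factors. In that setting the claimed rate holds once $Tq^2\gtrsim K^2\varepsilon$. Below this threshold, further elements help only logarithmically, until the error reaches the level attainable with no amplification at all.

Failures of amplification are known in related settings. Bun et al. [8] show that sampling large clusters barely amplifies pure differential privacy, and our Example 1 transposes their observation. Mahloujifar et al. [15] show that amplification fails when some features are entirely public. Ghazi et al. [10] develop algorithms for the closely related per-attribute privacy.

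The closest lower bounds concern other models. Duchi and Rogers [9] treat interactive local privacy, and Menart and Nikolov [16] treat optimization when every oracle response is private with respect to its own batch. Asi et al. [4] bound the number of shuffled messages that unbiased or summation protocols need for optimal error, up to logarithms. We constrain only the complete transcript, so a protocol receives credit for any amplification it can obtain, and we place no restriction on the estimator. We borrow the reduction to information constraints from [7, 9], the use of Fisher information from [6], and the log-Sobolev bound on mutual information from [2]. The main new step, Lemma 2, bounds the information that secret participation can conceal.

Section 2 gives definitions, counterexamples, and the exact one-step guarantee of the Gaussian mechanism. Section 3 presents the minimax bounds. Proofs appear in the appendices.

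## 2 Subsampling and element-level privacy

### 2.1 Privacy definitions

A sample $S=(x^{(1)},\dots,x^{(n)})$ contains, for each user $u$, entries $x^{(u)}_1,\dots,x^{(u)}_K$, one per element. Two samples are *neighbors* if they differ in one entry. For mechanisms symmetric in the users, this is the relation of [3].

**Definition 1.** A mechanism $\mathsf M$ is *$(\varepsilon,\delta)$-element-level private* if $\mathbb P(\mathsf M(S)\in E)\le e^\varepsilon\mathbb P(\mathsf M(S')\in E)+\delta$ for all neighbors $S,S'$ and events $E$. For $\alpha\ge1$, it is *$(\varepsilon,\alpha)$-element-level Rényi private* if $D_\alpha(\mathsf M(S)\|\mathsf M(S'))\le\varepsilon$ for all neighbors. Here $D_1$ is the KL divergence.

Throughout, $m$ divides $n$ and $q=m/n\le1/2$. We fix a partition of the users into $m$ *classes* of size $1/q$. We consider three kinds of batch $U$, each containing any given user with probability $q$:

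- A *Poisson* batch includes users independently.
- A *uniform* batch is a uniformly random set of $m$ users.
- A *stratified* batch has one user from each class, chosen uniformly and independently.

The first two are the schemes of [3], and the last two coincide when $m=1$. We write $\Phi$ for the standard normal distribution function and $c,C$ for positive constants, which are numerical unless stated otherwise.

### 2.2 The failure of amplification

Section 2.3 of [3] asserts that subsampling improves $\varepsilon$ to $\log(1-q+qe^\varepsilon)$.

**Example 1 (Pure privacy, after [8]).** Let the entries be bits, and let $w$ be the largest number of ones held by a user in the batch (zero for an empty batch). Output 1 with probability $p=\frac12e^{-\varepsilon(K-w)}$, and 0 otherwise. This is $(\varepsilon,0)$-element-level private on the batch, as $(1-pe^{-\varepsilon})/(1-p)\le2-e^{-\varepsilon}\le e^\varepsilon$.

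Suppose one user holds either $K$ or $K-1$ ones and the others hold none. After subsampling, the probabilities of outputting 1 have ratio
$$\frac{1-q+qe^{K\varepsilon}}{1-q+qe^{(K-1)\varepsilon}}.$$
For $\varepsilon>0$, this exceeds $1-q+qe^\varepsilon$ whenever $K\ge2$, and it tends to $e^\varepsilon$ as $K$ grows. ◇

From now on the entries lie in the unit Euclidean ball $\mathbb B\subset\mathbb R^d$. The gradient method of [3] is built on the release
$$Y=\sum_{u\in U}\sum_{k=1}^Kx_k^{(u)}+\mathsf N(0,\sigma^2I).\tag{1}$$
Write $N_a=\mathsf N(a,\sigma^2I)$ and $\mu_a=(1-q)N_0+qN_a$. The accountant of [3] uses the one-dimensional pair $(\mu_1,\mu_{-1})$ for every $K$. The next proposition, proved in Appendix A, identifies the worst pair for one release.

**Proposition 1.** *Let $\kappa=K$ for Poisson batches and $\kappa=2K$ for uniform or stratified batches.*

*(i) For $\varepsilon\ge0$, the smallest $\delta$ for which (1) is $(\varepsilon,\delta)$-element-level private is*
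$$\sup_{z\in\mathbb R}\Big\{q\Phi(z)-qe^\varepsilon\Phi(z-2/\sigma)-(1-q)(e^\varepsilon-1)\Phi(z-\kappa/\sigma)\Big\}.$$
*The pair $(\mu_\kappa,\mu_{\kappa-2})$ attains it.*

*(ii) For each $\alpha\ge1$ there is $C_\alpha\ge1$ such that the order-$\alpha$ Rényi parameter of (1) is at most $C_\alpha q^2\sigma^{-2}e^{C_\alpha K^2/\sigma^2}$. If $\sigma\ge1$, it is also at most $C_\alpha q/\sigma^2$.*

For $K=1$, Lebeda et al. [13] discuss the dependence on the sampling scheme. They also caution that a worst pair for one step need not remain worst under composition, so we compose using part (ii).

**Example 2 (The accountant fails).** Take Poisson batches with $d=1$, $K=30$, $\sigma=2$, $q=10^{-3}$, and $T=40{,}000$ releases. At order 2, the accountant of [3] gives the parameter
$$TD_2(\mu_1\|\mu_{-1})\le T\chi^2(\mu_1\|\mu_{-1})\le\frac{4Tq^2\sinh(1/\sigma^2)}{1-q}<0.041.$$
By Pinsker's inequality, the two error probabilities of any test between neighbors would then average more than $0.42$.

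Now let one user have 29 entries equal to 1 and a last entry $\pm1$, and let all other users hold zeros. Keep the releases exceeding 14 and compare their mean with 29, guessing at random if there are none. Except with probability $T\Phi(-7)<10^{-6}$, we keep exactly the $M\sim\mathrm{Bin}(T,q)$ releases containing the user. Under either hypothesis, the error is therefore at most
$$10^{-6}+\mathbb E\,\Phi(-\sqrt M/2)\le10^{-6}+\tfrac12\mathbb Ee^{-M/8}\le10^{-6}+\tfrac12e^{-40(1-e^{-1/8})}<0.005.$$
For a linear loss without projection, the increments of the gradient iterates are known multiples of these releases. The element-level guarantee for the iterates in [3, Section 3.3] therefore fails as well. ◇

## 3 Limits of subsampled methods

A *subsampled protocol* draws independent batches $U_1,\dots,U_T$ from a fixed sample. In round $t$ it releases $Y_t$, an arbitrary randomized function of $(u,x^{(u)})_{u\in U_t}$ and the earlier releases $Y_{<t}$, with values in a standard Borel space. It keeps no other state between rounds. We require privacy only of the transcript $Y=(Y_1,\dots,Y_T)$.

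Let the users be i.i.d. from a distribution $P$ on $\mathbb B^K$, and set $\theta(P)=K^{-1}\sum_k\mathbb EX_k$. This is the minimizer of the element-level risk of [3] for the squared loss. We study
$$\mathfrak M=\inf\ \sup_P\ \mathbb E\|\hat\theta(Y)-\theta(P)\|^2,$$
where the infimum is over all $(\varepsilon,\alpha)$-element-level Rényi private subsampled protocols and all estimators $\hat\theta$. Define
$$\Lambda=\frac{K^2\varepsilon}{Tq^2},\qquad\psi=\log(1+\Lambda)+q\Lambda,\qquad r(s)=\min\Big\{1,\frac1n+\frac d{Tm^2s}\Big\}.$$

### 3.1 The minimax rate for stratified batches

We prove the following theorem in Appendix B.

**Theorem 1.** *Let $\alpha\ge1$, $0<\varepsilon\le1$, and $Tq\ge1$. For stratified batches,*
$$c\,r(\psi)\le\mathfrak M\le C'_\alpha\,r(\psi),$$
*where $C'_\alpha$ depends only on $\alpha$. The upper bound also holds for Poisson and uniform batches.*

The calibration $\sigma^2\asymp Tq^2/\varepsilon$ of [3] would give the rate $r(\Lambda)$. The theorem distinguishes three regimes.

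1. If $\Lambda\le1$, then $\psi\asymp\Lambda$ and that rate is correct.
2. If $\Lambda>1$ and $q\Lambda\le\log(1+\Lambda)$, the privacy term is of order $d/(Tm^2\log(1+\Lambda))$.
3. For larger $\Lambda$, it is of order $d/(mnK^2\varepsilon)$, which the Gaussian mechanism attains even with public batches.

User-level privacy has the rate for $K=1$: average each user's entries for the upper bound, and make them equal for the lower bound. Take $\varepsilon=Tq^2$, which corresponds to a constant noise multiplier in [3]. The user-level privacy term then exceeds the element-level one by a factor of order
$$\log(1+K)+qK^2,$$
in place of $K^2$. To return to the first regime at the same $\varepsilon$, one needs $K^2$ times as many rounds or batches $K$ times as large.

### 3.2 Poisson and uniform batches

Under the other two schemes any two users may share a batch, which complicates the lower bound. The next theorem, proved in Appendix C, gives a finite-sample bound with a loss and an asymptotic bound without one.

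**Theorem 2.** *Let $\alpha\ge1$.*

*(i) If $0<\varepsilon\le1$, $Tq\ge1$, and $Tq^2\le1/2$, then for Poisson or uniform batches,*
$$\mathfrak M\ge c\,r\big(\sqrt{Tq}\,\log^3(nd)\,\psi\big).$$

*(ii) Use uniform batches, and restrict to protocols that see only the multiset of user records in each batch. Fix $m,d,K$, $\Lambda>0$, and $\gamma\ge1/m$. Set $T=\lceil\gamma n\rceil$ and $\varepsilon=\Lambda Tq^2/K^2$. Then*
$$\liminf_{n\to\infty}n\,\mathfrak M\ge c\Big(1+\frac d{\gamma m^2\log(1+\Lambda)}\Big).$$

Part (i) is tight up to logarithms when the number of passes $Tq$ is bounded. Part (ii) matches the upper bound of Theorem 1. Its scaling, with $m$ fixed and $T/n\to\gamma$, is that of the private asymptotic normality result in [3, Section 3.3].

The lower bounds in Theorems 1 and 2(i) also hold under $(\varepsilon,\delta)$-element-level privacy with $\varepsilon\le1$ and $\delta\le\varepsilon^2/d$, with $\varepsilon^2$ replacing $\varepsilon$ in $\Lambda$ (see Lemma 1). The condition on $\delta$ does not involve $K$, whereas a reduction through group privacy would need $\delta$ exponentially small in $K\varepsilon$.

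## 4 Discussion

The benefit of a finer unit of privacy depends on the unit of sampling. Our results do not concern the definition in [3], its mechanisms without subsampling, or its asymptotic normality theorem. The element-level parameters reported for its gradient experiments do rest on the invalid accountant. We cannot quantify the discrepancy, since the sampling rates and noise levels are not reported.

The absence of hidden state is essential: a curator who accumulates the full sum and adds noise once attains $r(\Lambda)$. We do not know whether the factor $\sqrt{Tq}\log^3(nd)$ in Theorem 2(i) can be removed.

## Appendix A. Proof of Proposition 1

Let the neighbors differ at user $u$. For Poisson batches, condition on the other users' inclusion indicators. For the other schemes, draw $m-1$ companions and a further user $u'\ne u$ (from the class of $u$, if stratified). Give the last place to $u$ with probability $q$ and to $u'$ otherwise, and condition on the companions and $u'$.

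Up to a common translation, the two output laws are now $\mu_a$ and $\mu_b$, where $\|a\|,\|b\|\le\kappa$ and $\|a-b\|\le2$. By joint convexity, it suffices to prove the upper bounds for such pairs.

**Part (i).** For any event $E$,
$$\mu_a(E)-e^\varepsilon\mu_b(E)=qN_a(E)-qe^\varepsilon N_b(E)-(1-q)(e^\varepsilon-1)N_0(E).$$
If $N_a(E)=\Phi(z)$, the Neyman–Pearson lemma gives $N_b(E)\ge\Phi(z-2/\sigma)$ and $N_0(E)\ge\Phi(z-\kappa/\sigma)$. A single half-space attains both bounds when $a=\kappa e_1$ and $b=(\kappa-2)e_1$.

To realize this pair, set all entries of $u$ to $e_1$ and change one to $-e_1$. Set all other users' entries to $0$ for Poisson batches, and to $-e_1$ otherwise.

**Part (ii).** By monotonicity we may take $\alpha\ge2$, and here constants may depend on $\alpha$. Let $L_a=dN_a/dN_0$, so that $\nabla_aL_a(y)=\sigma^{-2}(y-a)L_a(y)$. Integrating from $a$ to $b$ and applying Hölder's inequality gives, for $p\in\{2,\alpha\}$,
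$$\|L_a-L_b\|_{L^p(N_0)}\le\frac2\sigma\Big(C+\frac\kappa\sigma\Big)e^{(2p-1)\kappa^2/(2\sigma^2)}.$$
Put $\Delta=d\mu_a/d\mu_b-1$. Since $\mu_b\ge N_0/2$ and $\sigma^{2-p}\le Ce^{K^2/\sigma^2}$,
$$\mathbb E_{\mu_b}|\Delta|^p\le2^{p-1}q^p\|L_a-L_b\|^p_{L^p(N_0)}\le Cq^2\sigma^{-2}e^{CK^2/\sigma^2}.$$
The first bound follows from $\mathbb E_{\mu_b}\Delta=0$ and $(1+\Delta)^\alpha\le1+\alpha\Delta+C(\Delta^2+|\Delta|^\alpha)$. The second follows from joint convexity, which gives $e^{(\alpha-1)D_\alpha(\mu_a\|\mu_b)}\le1-q+qe^{2\alpha(\alpha-1)/\sigma^2}$. ∎

## Appendix B. Proof of Theorem 1

**Upper bound.** Release (1) in every round, and put $s=K^2/\sigma^2$. Rényi parameters add under composition. By Proposition 1(ii), privacy therefore holds if $C_\alpha se^{C_\alpha s}\le\Lambda$. As $ye^y\le e^{2y}-1$ for $y\ge0$, this permits $s=\log(1+\Lambda)/(2C_\alpha)$. Privacy also holds for $\sigma^2=C_\alpha Tq/\varepsilon\ge1$, that is, for $s=q\Lambda/C_\alpha$.

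Choose the larger $s$. The estimator $\sum_tY_t/(TmK)$ has risk at most $1/n+1/(Tm)+d/(Tm^2s)$, and $Tm\ge n$. The estimator $0$ has risk at most 1.

**Lower bound.** For $\eta\in[-1,1]^d$, generate users independently by
$$V_u\sim\mathsf N(\eta,I),\qquad Z_{u1},\dots,Z_{uK}\mid V_u\overset{\rm iid}\sim\mathsf N(V_u,I),\qquad X_k^{(u)}=\operatorname{sign}(Z_{uk})/\sqrt d.$$
Then $\theta_j=(2\Phi(\eta_j/\sqrt2)-1)/\sqrt d$ has derivative at least $0.4/\sqrt d$. The law of $Y$ is a finite mixture with smooth positive weights. The trace of its Fisher information matrix $(J_{ij})$ is
$$J=\mathbb E\Big\|\mathbb E\Big[\sum_u(V_u-\eta)\,\Big|\,Y\Big]\Big\|^2\le nd.$$

For $h\le1$, give the $\eta_j$ independent priors with density $h^{-1}\cos^2(\pi\eta_j/2h)$ on $[-h,h]$. The van Trees inequality [11] states that $\mathbb E(\hat\theta_j-\theta_j)^2\ge(\mathbb E\theta_j')^2/(\mathbb EJ_{jj}+\pi^2/h^2)$. Summing over $j$ and using convexity,
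$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{0.16\,d}{\sup_\eta J+\pi^2d/h^2}.\tag{2}$$

Now fix $\eta$, and let $X^{(-u)}$ denote the data of all users but $u$. We will use the inequality $D_1(\nu\|\mathsf N(a,I))\ge\frac12\|\operatorname{mean}(\nu)-a\|^2$. It implies that if $V$ is Gaussian with identity covariance given $W$, then for any observation $O$,
$$\mathbb E\|\mathbb E[V\mid O,W]-\mathbb E[V\mid W]\|^2\le2I(V;O\mid W).\tag{3}$$

We bound $J$ with three lemmas, proved below. The first controls the information about an entire user.

**Lemma 1.** *Suppose $I(X_k^{(u)};Y\mid V_u,(Z_{ul})_{l\ne k},X^{(-u)})\le\varepsilon_0$ for all $k$. Then*
$$\iota_u:=I(X^{(u)};Y\mid X^{(-u)})\le2K^2\varepsilon_0.$$
*Rényi privacy permits $\varepsilon_0=\varepsilon$. If $\varepsilon\le1$ and $\delta\le\varepsilon^2/d$, then $(\varepsilon,\delta)$-privacy permits $\varepsilon_0=5\varepsilon^2$.*

The second controls the effect of revealing when that user participated.

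**Lemma 2.** *Let $B_u=(1\{u\in U_t\})_{t\le T}$. Then*
$$I(X^{(u)};Y,B_u\mid X^{(-u)})\le4\iota_u+Tq\Big[1+\log\Big(4+\frac{16\iota_u}{Tq^2}\Big)\Big].$$

The third combines users. For a class $A$ and $u\in A$, set
$$\mathcal U_A=(U_t\cap A)_{t\le T},\qquad g_u=\mathbb E[V_u-\eta\mid Y,\mathcal U_A,X^{(-u)}].$$
Let $\mathcal D_u$ list the pairs $(t,U_t\cap A)$ for which $u\in U_t$. Two users *meet* if they share a batch.

**Lemma 3.** *Under any of the three schemes,*
$$J\le m\sum_A\mathbb E\Big\|\sum_{u\in A}g_u\Big\|^2,\qquad\mathbb E\|g_u\|^2\le2I(X^{(u)};Y,\mathcal D_u\mid X^{(-u)}).$$
*For distinct $u,v\in A$, we have $\mathbb E[\langle g_u,g_v\rangle\mid\mathcal U_A]=0$ on the event that they do not meet.*

For stratified batches, members of a class never meet, and $\mathcal D_u$ carries the same information as $B_u$. Lemma 1 gives $\iota_u\le2\Lambda Tq^2$. Since $nq=m$, Lemmas 2 and 3 yield
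$$J\le2Tm^2\big[8q\Lambda+1+\log(4+32\Lambda)\big].$$
This is at most $CTm^2\psi$ when $\Lambda\ge1$. When $\Lambda\le1$, Cauchy–Schwarz and (3) give, under any of the three schemes,
$$J\le2n\sum_u\iota_u\le4Tm^2\Lambda\le CTm^2\psi.\tag{4}$$
Hence $J\le\min\{nd,CTm^2\psi\}$, and (2) with $h=1$ proves the theorem. ∎

In the following proofs, $\varphi(s)=s\log s-s+1\ge0$, so that $D_1(P\|Q)=\int\varphi(dP/dQ)\,dQ$.

### B.1 Proof of Lemma 1

We suppress $u$ and the conditioning on $X^{(-u)}$. The Gaussian log-Sobolev inequality [12] states that $D_1(\nu\|N)\le\frac12\mathbb E_\nu\|\nabla\log(d\nu/dN)\|^2$ for $N=\mathsf N(\eta,I)$. Apply it to the posterior of $V$. Since $\nabla_v\log p(y\mid v)=\sum_k\mathbb E[Z_k-v\mid V=v,Y=y]$, we obtain
$$I(V;Y)\le\frac K2\sum_k\mathbb E\|\mathbb E[Z_k-V\mid V,Y]\|^2\le K\sum_kI(Z_k;Y\mid V),$$
where the last step is (3).

The $Z_k$ are independent given $V$. Thus both $I(Z_k;Y\mid V)$ and $I(Z_k;Y\mid V,Z_{<k})$ are at most $I(Z_k;Y\mid V,Z_{-k})=I(X_k;Y\mid V,Z_{-k})\le\varepsilon_0$. Consequently,
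$$I(X;Y)\le I(V;Y)+I(Z;Y\mid V)\le(K^2+K)\varepsilon_0.$$

It remains to justify the values of $\varepsilon_0$. Fix the conditioning variables in the hypothesis. Let $p(x)$ be the conditional law of $X_k$, let $P_x$ be the transcript law when $X_k=x$, and put $\bar P=\sum_xp(x)P_x$. Rényi privacy and convexity give $D_1(P_x\|\bar P)\le\varepsilon$.

Under approximate privacy, let $L=dP_x/d\bar P\le1/p(x)$. Convexity of $\varphi$ and the bound $\varphi(s)\le(s-1)^2$ give
$$\varphi(L)\le(e^\varepsilon-1)^2+(L-e^\varepsilon)_+\log\frac1{p(x)}+(1-e^\varepsilon L)_+.$$
Each positive part has $\bar P$-expectation at most $\delta$. Averaging over the $2^d$ values of $x$ bounds the information by $3\varepsilon^2+\delta(1+d\log2)\le5\varepsilon^2$. ∎

### B.2 Proof of Lemma 2

We again suppress $u$ and $X^{(-u)}$. Given $X$ and $Y_{<t}$, the release $Y_t$ has law $Q_X=(1-q)R+qP_X$. Here $P_X$ is its law when the user is present, and $R$, its law when the user is absent, does not depend on $X$.

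Let $\bar P,\bar Q$ be the averages of $P_X,Q_X$ over the law of $X$ given $Y_{<t}$, and define
$$i_t=\mathbb ED_1(Q_X\|\bar Q),\qquad j_t=\mathbb ED_1\big(P_X\,\|\,(\bar P+\bar Q)/2\big).$$
The chain rule gives $\sum_ti_t=\iota$. Given $B$, rounds without the user carry no information about $X$. In the other rounds, the mean divergence from any reference law bounds the mutual information. As the event $\{u\in U_t\}$ is independent of $(X,Y_{<t})$,
$$I(X;Y,B)=\sum_tI(X;Y_t\mid Y_{<t},B)\le q\sum_tj_t.\tag{5}$$

Set $w=dP_X/d\bar Q$, $\bar w=d\bar P/d\bar Q$, and $\rho=w/(1+\bar w)$. Then
$$i_t=\mathbb E\int\varphi\big(1+q(w-\bar w)\big)\,d\bar Q,\qquad j_t=\mathbb E\int\log(2\rho)\,dP_X.$$
Fix $\lambda\ge2$. On $\{\rho\ge\lambda\}$ we have $w-\bar w\ge w/2\ge\rho/2$. Because $\varphi(1+s)\ge\frac s2\log(1+s)$ for $s\ge0$,
$$i_t\ge\frac q4\,\mathbb E\int_{\rho\ge\lambda}\log(1+q\rho/2)\,dP_X.$$
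Bernoulli's inequality gives $\rho/\lambda\le(1+q\rho/2)^{1+2/(q\lambda)}$. Therefore
$$j_t\le\log(2\lambda)+\Big(1+\frac2{q\lambda}\Big)\frac{4i_t}q.$$
By (5), $I(X;Y,B)\le Tq\log(2\lambda)+4\iota+8\iota/(q\lambda)$. Take $\lambda=2+8\iota/(Tq^2)$. ∎

### B.3 Proof of Lemma 3

We have $\mathbb E[g_u\mid Y]=\mathbb E[V_u-\eta\mid Y]$. Jensen's inequality and Cauchy–Schwarz over the $m$ classes give the first bound.

Given $\mathcal U_A$, the likelihood of $Y$ is a product over rounds. Its $t$th factor involves only the data of $U_t\cap A$ and of users outside $A$. The posterior of $V_u$ given $(Y,\mathcal U_A,X^{(-u)})$ uses only the factors with $u\in U_t$, so it depends on $\mathcal U_A$ only through $\mathcal D_u$. Inequality (3) and data processing give the second bound.

If $u$ and $v$ do not meet, no factor involves both. The pairs $(V_u,X^{(u)})$ and $(V_v,X^{(v)})$ are then independent given $Y$, $\mathcal U_A$, and the other $n-2$ users' data. Under that conditioning, $g_u$ and $g_v$ are the means of $V_u-\eta$ and $V_v-\eta$. Hence
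$$\mathbb E[\langle g_u,g_v\rangle\mid\mathcal U_A]=\mathbb E[\langle V_u-\eta,V_v-\eta\rangle\mid\mathcal U_A]=0.\qquad∎$$

## Appendix C. Proof of Theorem 2

We keep the distributions and notation of Appendix B.

### C.1 The finite-sample bound

By (2) and (4), we may assume $\Lambda\ge1$. Let $H_2$ be the binary entropy. Given $u\in U_t$, each of the fewer than $1/q$ other class members is present with probability at most $q$. Thus $\mathcal D_u$ has entropy at most $2TH_2(q)\le2Tq\log(e/q)$. Lemmas 1 and 3 give
$$\mathbb E\|g_u\|^2\le4Tq\big(q\Lambda+\log(e/q)\big).\tag{6}$$

We handle users who meet by the device underlying the Lovász theta function [14]. Let $G$ be the adjacency matrix of the meeting graph on $A$, and let $p\le Tq^2\le1/2$ be its edge probability. The matrix
$$W=I+\frac{G-\mathbb EG}{1-p}$$
equals 1 on the diagonal and on edges, and all its entries lie in $[-1,1]$. By Lemma 3,
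$$\mathbb E\Big\|\sum_{u\in A}g_u\Big\|^2=\mathbb E\sum_{u,v\in A}W_{uv}\langle g_u,g_v\rangle\le\sum_{u\in A}\mathbb E\big[\|W\|_{\rm op}\|g_u\|^2\big].\tag{7}$$

We use the matrix Efron–Stein inequality [17, Theorem 4.2]. Let $G$ be a bounded symmetric matrix function of independent variables, and let $G^{(t)}$ result from resampling the $t$th variable. Set $\Xi=\frac12\sum_t\mathbb E'(G-G^{(t)})^2$, where $\mathbb E'$ averages over the resampling. Then for integers $\ell\ge1$,
$$\big(\mathbb E\operatorname{tr}(G-\mathbb EG)^{2\ell}\big)^{1/(2\ell)}\le2\sqrt\ell\,\big(\mathbb E\operatorname{tr}\Xi^\ell\big)^{1/(2\ell)}.$$

Our independent variables are the sets $A_t=U_t\cap A$. Resampling $A_t$ to $A_t'$ gives $G-G^{(t)}=E_1-E_2$, for symmetric zero-one matrices supported on $A_t\times A_t$ and $A'_t\times A'_t$. Since $(E_1-E_2)^2\preceq2E_1^2+2E_2^2$,
$$\Xi\preceq\operatorname{diag}(\xi_u+\mathbb E\xi_u),\qquad\xi_u=\sum_t1\{u\in A_t\}|A_t|^2.$$

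A binomial or hypergeometric variable with mean $a$ has $L^\ell$ norm at most $C(a+\ell)$. Given $u\in A_t$, the variable $|A_t|-1$ is of this kind with mean at most 1. The number of rounds containing $u$ is $\mathrm{Bin}(T,q)$. Conditioning on those rounds and applying Minkowski's inequality gives $\|\xi_u\|_{L^\ell}\le C(Tq+\ell)\ell^2\le CTq\,\ell^3$.

Take $\ell=\lceil\log(nd)\rceil$. By Markov's inequality, $\|W\|_{\rm op}\le C\ell^2\sqrt{Tq}$ except with probability $(nd)^{-2}$. The exceptional event contributes at most 1 to each summand of (7), because $\|W\|_{\rm op}\le n$ and $\mathbb E[\|g_u\|^2\mid\mathcal U_A]\le d$. Combining (6), (7), and Lemma 3,
$$J\le CTm^2\sqrt{Tq}\,\ell^3(1+q\Lambda)\le CTm^2\sqrt{Tq}\,\log^3(nd)\,\psi.$$
Together with $J\le nd$, inequality (2) proves part (i). ∎

### C.2 The asymptotic bound

We run the given protocol with stratified batches and show that its privacy and risk barely change. Implicit constants in $O(\cdot)$ and $o(\cdot)$ may depend on $m,d,K,\gamma,\Lambda$, but not on the protocol or on $\eta$.

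A user's record takes finitely many values, each with probability bounded below. Let $p_i$ be the vector of their frequencies in class $i$, and let $\bar p$ be the average of the $p_i$. Call a sample *typical* if every frequency is within $n^{-2/5}$ of its expectation. By Hoeffding's inequality, typicality fails with probability $o(1/n)$.

Let $w_S(b)$ and $\tilde w_S(b)$ be the probabilities that a uniform and a stratified batch from $S$ have multiset of records $b$. There is a symmetric multilinear form $F_b$ such that
$$\tilde w_S(b)=F_b(p_1,\dots,p_m),\qquad w_S(b)=F_b(\bar p,\dots,\bar p)+n^{-1}R_{b,n}(\bar p).$$
Here $R_{b,n}$ is a polynomial of bounded degree and coefficients, obtained by expanding the hypergeometric probabilities.

Suppose $S$ is typical. Both weights are then bounded below. The terms linear in $p_i-\bar p$ cancel by symmetry, so $\tilde w_S-w_S=O(n^{-4/5})$. If a neighbor $S'$ changes a record from value $x$ to value $x'$, then both $w_{S'}(b)-w_S(b)$ and $\tilde w_{S'}(b)-\tilde w_S(b)$ equal
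$$\frac mnF_b(e_{x'}-e_x,\bar p,\dots,\bar p)+O(n^{-7/5}).$$

Fix a history, and let $Q_t(\cdot\mid b)$ be the law of the next release given $b$. Under uniform sampling, let $f,f'$ be the densities of that release for $S,S'$, relative to the measure $\sum_bQ_t(\cdot\mid b)$ of mass $O(1)$. Define $\tilde f,\tilde f'$ likewise for stratified sampling. At each point, these four densities are the same convex combination of the corresponding weights, so they inherit the estimates above. This has two consequences.

First, $D_1(f\|\tilde f)=O(n^{-8/5})$. By the chain rule and Pinsker's inequality, the two transcript laws on $S$ are within $o(1)$ in total variation.

Second, the one-round divergence between neighbors satisfies
$$k_t:=D_1(f\|f')=\frac12\int\frac{(f'-f)^2}f+O(n^{-3})=O(n^{-2}),$$
and its stratified counterpart is $\tilde k_t=k_t+O(n^{-12/5})$. The sum $\sum_tk_t$ is a function of the transcript bounded by $O(1/n)$. The KL divergence between the stratified transcripts on $S$ and $S'$ is therefore
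$$\tilde{\mathbb E}\sum_t\tilde k_t=\mathbb E\sum_tk_t+o(1/n)\le\varepsilon+o(1/n).$$

One user changes the frequencies by $O(1/n)$. So if some value of $X^{(u)}$ makes the sample typical, these estimates hold for all its values. For the remaining $X^{(-u)}$, which have probability $o(1/n)$, the information in the hypothesis of Lemma 1 is at most $d$. Since $\varepsilon$ is of order $1/n$, that hypothesis holds for the stratified protocol with $\varepsilon_0=2\varepsilon$ once $n$ is large.

Appendix B uses privacy only through this hypothesis. With $\beta=\min\{d,\gamma m^2\log(1+\Lambda)\}$, it gives $J\le Cn\beta$ for large $n$, where $C$ is numerical. Take $h^2=d/(n\beta)$ in (2). Every estimator then has stratified Bayes risk at least $cd/(n\beta)$.

Finally, project the estimator onto the cube $\theta([-h,h]^d)$. This does not increase its loss, and it bounds the loss by $O(1/n)$. By the total variation estimate, its Bayes risks under the two schemes differ by $o(1/n)$. Hence $\liminf n\mathfrak M\ge cd/\beta$, which proves part (ii). ∎
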